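\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\AT}{\mathrm{AT}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Fractional Moment Bound for Bolthausen's Variant of the Sherrington-Kirkpatrick Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brennecke and Schertzer proved that, in Bolthausen's toy model with Ising spins of mean $m\in(-1,1)$, the condition $\beta^2(1-m^2)^2\leq 1$ does not force the quenched and annealed free energies to agree if the entropy $I(m)$ of one spin is less than $1/4$. We give a half-page proof of their theorem, with the same range of parameters. A fractional moment of the partition function is bounded by the $N$-th power of a sum of two terms, and this sum is differentiated once. Whenever $\beta^2(1-m^2)^2>4I(m)$, this bounds the quenched free energy by a negative constant, uniformly in the number $N\geq 1$ of spins.
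\end{abstract}

\section{Introduction and Main Result}

Let $(g_{ij})_{1\leq i,j\leq N}$ be independent centered Gaussian variables of variance $1/N$. Given $m\in(-1,1)$, put $p(s):=\frac12(1+ms)$ for $s=\pm1$, and write $p_m(\sigma):=\prod_{i=1}^N p(\sigma_i)$ and $\wh\sigma_i:=\sigma_i-m$ for $\sigma\in\{-1,1\}^N$. This note concerns the partition function
\begin{equation}\label{eq:model}
Z_{N,\beta,m}:=\sum_{\sigma\in\{-1,1\}^N}p_m(\sigma)\exp\bigg(\frac{\beta}{\sqrt2}\sum_{i,j=1}^N g_{ij}\wh\sigma_i\wh\sigma_j-\frac{\beta^2}{4N}\Big(\sum_{i=1}^N\wh\sigma_i^2\Big)^2\bigg)
\end{equation}
at inverse temperature $\beta\geq0$. The quartic term makes $\bE Z_{N,\beta,m}=1$, so the annealed free energy is zero.

Bolthausen \cite{Bolt} used \eqref{eq:model} to examine how far second moment arguments can reach in the Sherrington-Kirkpatrick (SK) model \cite{SK} with an external field. His work raised the question whether the two sets
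\[
\HT_m:=\Big\{\beta\geq0:\lim_{N\to\infty}\frac1N\bE\log Z_{N,\beta,m}=0\Big\},\quad
\AT_m:=\big\{\beta\geq0:\beta^2(1-m^2)^2\leq1\big\}
\]
coincide. The second is modeled on the stability condition of de Almeida and Thouless \cite{AT}. For recent work on that condition, see \cite{Lop} for the SK model and \cite{MS} for counterexamples among mixed $p$-spin models.

Brennecke and Schertzer \cite{BS} answered the question in the negative for strongly biased spins. Their threshold is expressed through the binary entropy\footnote{In the statement of \cite[Theorem 1]{BS}, the second logarithm is misprinted as $\log\frac{1+m}{2}$. The function defined and used in the proof there is \eqref{eq:entropy}.}
\begin{equation}\label{eq:entropy}
I(m):=-\frac{1+m}{2}\log\frac{1+m}{2}-\frac{1-m}{2}\log\frac{1-m}{2},
\end{equation}
which is even and decreases strictly from $\log 2$ to $0$ as $m$ goes from $0$ to $1$. Their proof first restricts the magnetization to a small window around $m$, using a large deviation bound and Gaussian concentration. It then estimates the maximal energy in that window with Stirling's formula, and integrates the resulting differential inequality in $\beta$.

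Closely related results appear in statistics, because $Z_{N,\beta,m}$ is the likelihood ratio of the spiked matrix $g+\frac{\beta}{\sqrt2N}\wh\sigma\wh\sigma^{T}$, with $\sigma\sim p_m$ independent of $g$, against the noise $g$. For discrete spikes, entropy conditions like \eqref{eq:cond} below were shown to suffice for detection in \cite{BMVVX,PWB}, by a union bound over the possible spikes. Exact detection thresholds were obtained with spin glass methods in \cite{EKJ} for matrices and in \cite{CHL} for tensors.

Our contribution is a shorter proof of \cite[Theorem 1]{BS}, which is the last assertion of the following theorem. The temperature range \eqref{eq:cond} is the one reached by the proof in \cite{BS}. We work with the unrestricted partition function at fixed $N$ and $\beta$, and need none of the steps described above.

\begin{theorem}\label{thm:main}
Suppose that $m\in(-1,1)$ and $\beta\geq0$ satisfy
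\begin{equation}\label{eq:cond}
\beta^2(1-m^2)^2>4I(m).
\end{equation}
Then there is a constant $c=c(\beta,m)>0$ such that
\begin{equation}\label{eq:main}
\frac1N\bE\log Z_{N,\beta,m}\leq-c\qquad\text{for all }N\geq1.
\end{equation}
In particular, let $m_*\in(0,1)$ solve $I(m_*)=\frac14$. If $m_*<|m|<1$, then $\AT_m\setminus\HT_m$ contains the nonempty interval of all $\beta\geq0$ with $4I(m)<\beta^2(1-m^2)^2\leq1$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}

Bounding a moment of order $\theta<1$ by subadditivity and then differentiating at $\theta=1$ is the classical fractional moment method, familiar from multiplicative cascades \cite{KP} and directed polymers \cite{CSY,CV}. We combine it with the usual mean field device of replacing a square by a tangent line, which here decouples the spins.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $Z:=Z_{N,\beta,m}=\sum_\sigma p_m(\sigma)e^{X(\sigma)-a(\sigma)}$, where $X(\sigma)$ is the Gaussian term in \eqref{eq:model} and $a(\sigma)$ is the quartic term. Then $X(\sigma)$ is centered with variance $2a(\sigma)$. Let $v:=1-m^2=\sum_{s=\pm1}p(s)(s-m)^2$. Since $x^2\geq2vx-v^2$ for all real $x$,
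\begin{equation}\label{eq:tangent}
a(\sigma)=\frac{\beta^2N}{4}\Big(\frac1N\sum_{i=1}^N\wh\sigma_i^2\Big)^2\geq\sum_{i=1}^N w(\sigma_i),
\qquad w(s):=\frac{\beta^2}{4}\big(2v(s-m)^2-v^2\big).
\end{equation}
Let $0<\theta<1$. We apply, in turn, the subadditivity of $x\mapsto x^\theta$ on $[0,\infty)$, the identity $\bE e^{\theta X(\sigma)}=e^{\theta^2a(\sigma)}$ and \eqref{eq:tangent}:
\begin{equation}\label{eq:moment}
\begin{split}
\bE Z^\theta&\leq\sum_\sigma p_m(\sigma)^\theta\,\bE e^{\theta X(\sigma)-\theta a(\sigma)}
=\sum_\sigma p_m(\sigma)^\theta e^{-\theta(1-\theta)a(\sigma)}\\
&\leq\Big(\sum_{s=\pm1}p(s)^\theta e^{-\theta(1-\theta)w(s)}\Big)^N.
\end{split}
\end{equation}
Call the last sum $\varphi(\theta)$. It is a smooth positive function of $\theta\in\mathbb{R}$ that does not depend on $N$. We have $\varphi(1)=1$ and, by \eqref{eq:cond},
\[
\varphi'(1)=\sum_{s=\pm1}p(s)\big(\log p(s)+w(s)\big)=-I(m)+\frac{\beta^2v^2}{4}>0.
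\]
Hence we can fix $\theta=\theta(\beta,m)\in(0,1)$ with $\varphi(\theta)<1$. By Jensen's inequality and \eqref{eq:moment},
\[
\frac1N\bE\log Z\leq\frac1{\theta N}\log\bE Z^\theta\leq\frac{\log\varphi(\theta)}{\theta}=:-c<0
\]
for every $N\geq1$. This proves \eqref{eq:main}, so no $\beta$ satisfying \eqref{eq:cond} lies in $\HT_m$. The last assertion follows because $|m|>m_*$ implies $4I(m)<1$.
\end{proof}

\end{document}
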